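# THE NUMBER OF STARTING POINTS NEEDED FOR RELIABLE GLOBAL OPTIMIZATION BY CONTINUATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Poore proposed to search for a global minimizer by following the solution curve of the Expanded Lagrangian System through and beyond the zero value of the penalty parameter. We ask how many starting points such a search requires when the objective is a polynomial of degree $d$, the feasible set is fixed, compact and of dimension $n\ge 2$, and the starting points depend continuously on the objective. For inequality constraints and a fixed barrier function, at least order $d^n$ are required. We then allow any $C^1$ system that depends continuously on the objective and has the global minimizers and the starting points as distinct regular solutions. With fewer than $(d/(4n-4))^{n-1}$ starting points, arbitrarily small $C^1$ perturbations of the system miss the unique global minimizer on an open set of problems. The exponent is sharp: on a simple polytope, for objectives with generic leading form and nondegenerate minimizers, an explicit system with $(d-1)^{n-1}+O(d^{n-2})$ starting points reaches every global minimizer and withstands such perturbations.

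## 1. Introduction

Consider the nonlinear program

$$\min\{f(x)\mid x\in\Omega\},\qquad \Omega=\{x\in\mathbb R^n\mid h(x)=0,\ g(x)\ge 0\},$$

where $h$ has $q$ components, $h$ and $g$ are $C^2$, and $\Omega$ is compact. The quadratic penalty and the logarithmic barrier lead to the Expanded Lagrangian System (ELS) of Poore [13],

$$\nabla f-Dh^T\lambda-Dg^T\mu=0,\qquad h+r\lambda=0,\qquad \mu_ig_i-r=0. \tag{1.1}$$

This system is regular at a nondegenerate minimizer, so its solution curve does not stop at $r=0$. Poore suggested following the curve further, in the hope that it returns to $r=0$ at other optima. He also classified the penalty functions for which the expanded system is regular. This leaves a global counterpart of his classification: can the penalty function, or the system itself, be chosen so that the search is sure to succeed, and from how many points must it start?

Particular curves have long been studied. The trajectories of Branin [2] contain all critical points but can be disconnected. Diener gave a sufficient condition for connectedness [6] and recursively constructed nets of trajectories that join all critical points [5]. Buettner et al. [3] describe how the solutions reached by a bivariate Newton homotopy depend on its start. The complex homotopy of Garcia and Zangwill [8] finds the critical points of a generic polynomial of degree $d$ with $(d-1)^n$ paths.

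Limitations of whole classes of methods are known in other models: Smale [14] and Vassiliev [16] treat the number of branchings, McMullen [11] purely iterative algorithms, and Stephens and Baritompa [15] methods using local information. Starting sets for Newton's iteration are studied in [10]. We know of no lower bound for the number of starts when the curve may be designed freely and one path may pass through many solutions.

We show that the order of this number is $d^{n-1}$ on a simple polytope of dimension $n\ge2$, for generic objectives and for methods that depend continuously on the objective and tolerate small errors in their equations. The lower bound also holds for nonlinear constraints, with $n-q$ in place of $n$. The reason is that a successful method puts a partial order on tied minimizers, and with $k$ starts at most $k$ of them can come first. We construct a family of polynomials whose tied minimizers move around one another so that no small subset can be selected consistently. Using the topology of configurations to bound algorithms is the idea of Smale and Vassiliev, and the Borsuk–Ulam lemma that we need is known. The contributions here are the passage from continuation to selection, a family of the right degree, and the matching upper bound.

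Section 2 treats the ELS with a fixed barrier. Section 3 defines general schemes, states the lower bound and reduces it to a selection problem, which Section 4 settles. Section 5 gives the upper bound, and Section 6 discusses the scope of the results.

## 2. The Expanded Lagrangian System with a Fixed Barrier Function

We begin with the system as it was proposed, and show that it needs at least order $d^n$ starts. No perturbation of the equations is involved.

A minimizer is *nondegenerate* if the active constraint gradients are independent, strict complementarity holds, and the Hessian of the Lagrangian is positive definite on the tangent space. Fix a nonempty open set $\mathcal F$ of forms of degree $d$ that is invariant under positive scaling; the set of all forms is allowed. Let $\mathcal P$ be the set of polynomials of degree at most $d$ whose part of degree $d$ lies in $\mathcal F$ and whose global minimizers on $\Omega$ are all nondegenerate. By compactness and the implicit function theorem, $\mathcal P$ is open.

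In this section $q=0$, the set $\{g>0\}$ is nonempty, and $\beta$ is a $C^1$ function on it, independent of $f$, with $\nabla\beta\not\equiv0$. An example is $\beta=-\sum\ln g_i$. Where $g>0$, eliminating the multipliers from the expanded system gives

$$\nabla f+r\nabla\beta=0. \tag{2.1}$$

**THEOREM 2.1.** *Let $n\ge2$. There is a constant $c_n>0$ such that the following holds for all large $d$. If fewer than $c_nd^n$ solutions of the expanded system are chosen continuously in $f\in\mathcal P$, then for a nonempty open set of objectives the global minimizer is unique and is not connected to any of them in the solution set.*

**Proof:** Let $D=\lfloor d/(3n)\rfloor$, let $T$ be the Chebyshev polynomial of degree $D$, and put

$$p=T^2(1+b+b^2),\qquad b=\gamma\,TT'/D .$$

Write $y=\cos\varphi$ and

$$\sigma(\theta)=\cos^2\theta\,(1+\gamma\cos\theta\sin\theta+\gamma^2\cos^2\theta\sin^2\theta).$$

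Then $p'(y)/D+\sigma'(D\varphi)\to0$ uniformly on $|y|\le y_0$ as $y_0\to0$ and $D\to\infty$. Also

$$-\sigma'(\theta)=\sin2\theta-\gamma(\cos^4\theta-3\cos^2\theta\sin^2\theta)+O(\gamma^2).$$

Thus $-\sigma'(\pi/4)=1+\gamma/2+o(\gamma)$ and $\min(-\sigma')=-1+\gamma/2+o(\gamma)$. Fix $\gamma>0$ small and then $y_0$ small. For large $D$ we have $p'>-D$ on $[-y_0,y_0]$, and $p'>D$ at the points $\alpha_j=\cos((\pi/4+j\pi)/D)$ of this interval. There is a zero of $T$ between consecutive $\alpha_j$.

The products of the open intervals between these $\alpha_j$ give at least $c_nd^n$ disjoint boxes. Each contains a nondegenerate zero of $F(y)=\sum p(y_i)\ge0$. On the boundary of a box, either $p'(y_1)+p'(y_2)>0$ or $p'(y_i)\ne0$ for some $i\ge3$. Hence $\nabla F$ is not a multiple of $v=(1,-1,0,\dots,0)^T$ there.

Choose a point $x^0$ with $g(x^0)>0$ and an invertible matrix $L$ with $L^T\nabla\beta(x^0)=v$, and set $x=x^0+\varepsilon Ly$. For small $\varepsilon$, all zeros of $F$ are strictly feasible, and for every $f$ near $F$ equation (2.1) has no solution on the boundary of a box, whatever the value of $r$.

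Take $\Theta\in\mathcal F$, and let $J$ be its remainder on division by $T(y_1)^2,\dots,T(y_n)^2$. Both $F$ and $J$ have degree less than $d$. For small $\eta>0$, the polynomial $f_0=F+\eta(\Theta-J)$ is a combination of the $T(y_i)^2$ with coefficients positive on $\Omega$. It therefore belongs to $\mathcal P$ and has the same minimizers as $F$.

Some box has no start of $f_0$ over its closure. Let $a$ be the minimizer in that box. For small $\eta'>0$, every objective sufficiently near $f_0+\eta'|x-a|^2$ has a unique global minimizer, which lies in the box. Its starts lie outside, and the solution set cannot cross the boundary. Q.E.D.

## 3. Other Continuation Schemes

Theorem 2.1 might be blamed on the barrier. One could adapt the penalty to $f$, add variables, or use complex ones. The following definitions allow all of these changes. A zero of a $C^1$ map $\mathbb R^{N+1}\to\mathbb R^N$ is *regular* if the derivative there has rank $N$, and *singular* otherwise.

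**Definition 3.1.** A *scheme with $k\ge1$ starts* on an open set $O\subset\mathcal P$ consists of a bounded open set $U\subset\mathbb R^{N+1}$ and, for each $f\in O$:

(i) a $C^1$ map $H_f:\mathbb R^{N+1}\to\mathbb R^N$, with $H_f(z)$ and $DH_f(z)$ continuous in $(f,z)$;

(ii) a set $S_f\subset U$ of $k$ regular zeros, the *starts*, continuous in $f$ as an unordered set;

(iii) for each global minimizer $a$, a regular zero $\iota(f,a)\in U\setminus S_f$, its *mark*, continuous in $(f,a)$ and distinct for distinct $a$.

The set $U$ is the region in which curves are followed; rescaling the variables lets its size vary with $f$. For (1.1) the marks are the points $(a,\lambda,\mu,0)$, and the starts are regular solutions with $r\ne0$.

A *perturbation* is a $C^1$ map $E:\mathbb R^{N+1}\to\mathbb R^N$, and its size is its $C^1$ norm on $\bar U$. It is *admissible* for $f$ if it vanishes near the starts and marks of $f$. We say that $H_f+E$ *misses* $a$ if the component of $\{z\in U: H_f(z)+E(z)=0\}$ through $\iota(f,a)$ contains no start.

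**Definition 3.2.** A scheme is *unreliable* if some compact set $K\subset O$ has the following property. There are perturbations $E$ of arbitrarily small size, each with a nonempty open set $V\subset K$, such that for all $f\in V$ the global minimizer is unique, $E$ is admissible, and $H_f+E$ misses the minimizer. Otherwise the scheme is *reliable*.

To see what perturbations do, take $f=(x^2+y^2)^2+2(x^2-y^2)$ and $H_f=\partial f/\partial y=4y(x^2+y^2-1)$. The zero set is connected and contains both minimizers $(0,\pm1)$. Adding a small positive constant near its two singular points detaches a closed curve through $(0,1)$.

Our main result is the following.

**THEOREM 3.3.** *Suppose that $\Omega$ contains a point at which $g>0$ and $Dh$ has rank $q$, and that $\nu=n-q\ge2$. Let $\kappa_1,\dots,\kappa_{\nu-1}\in\{1,2,4,\dots\}$ satisfy*

$$2\sum_j(\kappa_j-1)+3\le d. \tag{3.1}$$

*If $\mathcal P$ is covered by open sets $O_1,\dots,O_b$ carrying reliable schemes with $k_1,\dots,k_b$ starts, then*

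$$k_1+\dots+k_b\ \ge\ \kappa_1\kappa_2\cdots\kappa_{\nu-1}.$$

*In particular, a reliable scheme on $\mathcal P$ has at least $(d/(4\nu-4))^{\nu-1}$ starts if $d\ge3$, at least two if $d\ge5$, and at least $2^{\nu-1}$ if $d\ge2\nu+1$.*

The proof is completed in Section 4. We first attach a directed graph to a zero set. Fix a closed ball $B$ with $\bar U$ in its interior. Call a $C^1$ map $G:\mathbb R^{N+1}\to\mathbb R^N$ *tame* if it has finitely many singular zeros in $B$ and is $C^\infty$ near each of them. Let $Z$ be its zero set in $\operatorname{int}B$, and let $S$ and $A$ be disjoint finite sets of regular points of $Z$.

The *vertices* are the points of $S\cup A$, the singular points of $Z$, and a point $\infty$ obtained by collapsing $\partial B$. Orient the regular part of $Z$ by the tangent $t$ with $\det\binom{DG}{t^T}>0$. Deleting the vertices from $Z$ leaves circles and open arcs, and the arcs are the *edges*. Each end of an edge converges to a vertex, since its limit set is connected and contains only vertices.

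For $a,b\in A$, write $b\prec a$ if a directed walk of positive length leads from $b$ to $a$ and avoids $S$. This relation is transitive. Call $a$ *stranded* if its component in $Z$ consists of regular zeros and is disjoint from $S$.

**LEMMA 3.4.** *Let $G$ be tame. If $G'$ is tame and sufficiently close to $G$ in $C^1(B)$, and its sets $S',A'$ are sufficiently small displacements of $S,A$, then $b'\prec a'$ implies $b\prec a$ whenever $a\ne b$.*

**Proof:** Give the vertices of $G$ disjoint closed neighborhoods: balls, and for $\infty$ a shell along $\partial B$. The part of $Z$ outside their interiors is compact and regular. It therefore meets only finitely many edges and circles, and each of the others lies in a single neighborhood.

Cut each of these finitely many edges in two. The closure of each half contains just one vertex. We can therefore shrink the neighborhoods to sets $D_v$ such that any vertex-free directed arc of $Z$ from $D_v$ to $D_w$, $v\ne w$, belongs to an edge from $v$ to $w$. We also arrange that their boundaries in $\operatorname{int}B$ are transverse to $Z$, and that $Z\cap D_v$ is a single arc for $v\in S$.

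For $G'$ close to $G$, all vertices of $G'$ lie in the sets $D_v$. Outside these sets, its zeros form arcs and circles close to those of $G$, with the same directions. In $D_v$, for $v\in S$, they form a single arc through $v'$. A directed walk avoiding $S'$ thus avoids these $D_v$. Listing the neighborhoods that it visits gives the required walk for $G$. Q.E.D.

**LEMMA 3.5.** *If $G$ is tame and $a\prec a$, then $a$ is stranded for maps arbitrarily close to $G$ in $C^1(B)$ that agree with $G$ near $S\cup A$.*

**Proof:** There is a directed cycle through $a$ that avoids $S$ and repeats no vertex. We smooth it at each of its singular zeros $z_0$. Let $e$ and $e'$ be the edges of the cycle entering and leaving $z_0$, and let $c=N-\operatorname{rank}DG(z_0)\ge1$. After a linear change in the target, there are smooth coordinates centered at $z_0$ in which

$$G(u,y)=(u,\phi(u,y)),\qquad y\in\mathbb R^{c+1},\quad \phi\in\mathbb R^c,\quad D\phi(0)=0 .$$

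Let $\chi$ be smooth, zero on the closed unit ball, positive elsewhere, and equal to one outside the ball of radius 2. Put $\chi_\delta=\chi(\cdot/\delta)$. Since $\phi(0)=0$ and $D\phi(0)=0$, we have $\chi_\delta\phi\to\phi$ in $C^1$ as $\delta\to0$.

Fix a small $\delta$, and choose a sphere about $z_0$ of radius less than $\delta$ that is transverse to $e$ and $e'$. Keep $e$ up to its first point on this sphere, and $e'$ from its last. Join the two inside the sphere, within the plane $u=0$, to form a smooth embedded directed arc $\gamma$ with tangent $t$.

On the retained parts, $D_y\phi\,t=0$. The determinant $\det\binom{D_y\phi}{t^T}$ has the same sign on both parts, because $e$ enters and $e'$ leaves. Since $GL^+(c)$ is connected, there is a smooth matrix function $M$ along $\gamma$, of rank $c$ and with $Mt=0$, that equals $D_y\phi$ outside the $\delta$-ball.

Let $\omega\ge0$ be smooth, positive on the closed $\delta$-ball, and supported in the open $2\delta$-ball. Using a tubular neighborhood, choose a smooth $\psi$ supported in the $2\delta$-ball with $\psi=0$ and $D_y\psi=\omega M$ along $\gamma$. For small $\eta>0$, replace $\phi$ by $\chi_\delta\phi+\eta\psi$. This function vanishes on $\gamma$, and its $y$-derivative there is $(\chi_\delta+\eta\omega)M$, which has rank $c$.

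After these changes the cycle is a curve of regular zeros, either closed or with both ends tending to $\partial B$. It is open and closed in the new zero set in $\operatorname{int}B$, contains $a$, and avoids $S$. Q.E.D.

These lemmas show that a reliable scheme singles out a few of any set of tied minimizers.

**THEOREM 3.6.** *Let $Y$ be a compact smooth manifold and $\tau\mapsto f_\tau$ a continuous map $Y\to\mathcal P$. Suppose that the pairs $(\tau,a)$, with $a$ a global minimizer of $f_\tau$, form a finite covering of $Y$. Let $O$ carry a reliable scheme with $k$ starts, and let $Y'\subset Y$ be open with $f_\tau\in O$ on $\overline{Y'}$. Then there are sets $M_\tau$ of global minimizers, for $\tau\in Y'$, such that $1\le|M_\tau|\le k$ and $\{(\tau,a):a\in M_\tau\}$ is open in the covering.*

**Proof:** Write $H_\tau$, $S_\tau$ and $A_\tau$ for the map, starts and marks of $f_\tau$. Let $K\subset O$ be a compact neighborhood of $\{f_\tau:\tau\in\overline{Y'}\}$. Choose $\varepsilon>0$ so that no perturbation of size less than $\varepsilon$ has the property in Definition 3.2.

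*Step 1. If $\tau\in Y'$ and $E$ is admissible for $f_\tau$ and of size less than $\varepsilon$, then $H_\tau+E$ has no stranded mark.*

Suppose the mark of $a$ is stranded. It then lies on a compact regular curve without starts, which is closed or has both ends outside $\bar U$. For $f$ near $f_\tau$, the zeros of $H_f+E$ in a thin tube about this curve form a curve of the same kind. For small $\eta>0$, every $f$ sufficiently near $f_\tau+\eta|x-a|^2$ lies in $K$ and has a unique global minimizer, whose mark is in the tube. For all these $f$, the perturbation $E$ is admissible and the minimizer is missed. This contradicts the choice of $\varepsilon$.

*Step 2. There are tame maps $G_\tau$, continuous in $\tau\in Y'$ and within $\varepsilon/2$ of $H_\tau$ in $C^1(B)$, that equal $H_\tau$ near $S_\tau\cup A_\tau$.*

Approximate $H_\tau$ in $C^1(B)$, uniformly on $\overline{Y'}$, by a map $\tilde H_\tau(z)$ smooth in $(\tau,z)$. Let $s=\dim Y+1$, and let $\mathcal Q$ be the space of polynomial maps $\mathbb R^{N+1}\to\mathbb R^N$ of degree at most $2s-1$. Its members take arbitrary values and first derivatives at any $s$ distinct points.

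The conditions that the value vanish and the derivative have rank $j<N$ have codimension $N+(N-j)(N+1-j)\ge N+2$. Consider the tuples $(Q,\tau,z_1,\dots,z_s)$ in which the $z_i$ are distinct singular zeros of $\tilde H_\tau+Q$. They form finitely many manifolds, of dimension at most

$$\dim\mathcal Q+(s-1)+s(N+1)-s(N+2)=\dim\mathcal Q-1 .$$

Hence there are arbitrarily small $Q$ for which every $\tilde H_\tau+Q$ has fewer than $s$ singular zeros.

By compactness there is a $\rho>0$ such that the closed $\rho$-balls about the points of $S_\tau\cup A_\tau$ are disjoint and lie in $U$, and $DH_\tau$ has rank $N$ on them, for all $\tau\in\overline{Y'}$. Let $\chi_\tau$ be a sum of translates of one bump function, supported in these balls and equal to one near their centers. Put

$$G_\tau=\chi_\tau H_\tau+(1-\chi_\tau)(\tilde H_\tau+Q).$$

If the approximations are close enough, $DG_\tau$ has rank $N$ on the balls, and $G_\tau$ has the stated properties.

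*Step 3. Selection.*

By Step 1 and Lemma 3.5, the relation $\prec$ of $G_\tau$ is a strict partial order on $A_\tau$. Let $M_\tau$ consist of the minimizers whose marks are minimal. It is nonempty, and Lemma 3.4 shows that a minimal mark remains minimal for nearby $\tau$.

To bound $|M_\tau|$, subtract from $G_\tau$ a small regular value, cut off near the singular zeros. This gives a map $G'$ without singular zeros in $B$. By Step 1, the component of each mark now contains a start. That component is a circle or an arc from $\infty$ to $\infty$, so in either case it is a directed cycle. By Lemma 3.4, the point of $S_\tau\cup A_\tau$ immediately preceding a minimal mark on its cycle must be a start. Distinct minimal marks give distinct starts, so $|M_\tau|\le k$. Q.E.D.

## 4. A Family of Problems with Tied Minimizers

We now construct a family in which no small selection is possible. Put $m=\prod\kappa_j$ and $e=\sum(\kappa_j-1)$. We may assume $m\ge2$.

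Take the complete binary tree with $m$ leaves, and let $\Gamma$ be its automorphism group, of order $2^{m-1}$. For each of the $m-1$ internal nodes $v$, let $\psi_v$ be the function on the leaves that equals $1$ below the left child of $v$, $-1$ below the right child, and $0$ elsewhere. These functions form a basis of the space $W$ of real functions with sum zero, and $\Gamma$ permutes them up to sign. Thus $\Gamma$ acts on the torus

$$\tilde Y=\Big\{u=\sum_v u_v\psi_v:\ u_v\in\mathbb C,\ |u_v|=1\Big\}.$$

The action is free, since a nontrivial automorphism changes the sign of $u_v$ at a highest node whose children it exchanges. Let $Y=\tilde Y/\Gamma$.

Such tori go back to Fuks [7]. The next lemma is a case of the Borsuk–Ulam theorem used by Gromov [9]; see also [12]. We include its short proof.

**LEMMA 4.1.** *Every continuous $\Gamma$-equivariant map $\tilde Y\to W$ has a zero.*

**Proof:** Such maps are sections of a vector bundle of rank $m-1$ over the closed $(m-1)$-manifold $Y$. The map $u\mapsto\operatorname{Re}u$ vanishes transversally at the $2^{m-1}$ points where every $u_v$ is imaginary, and these form one orbit. The corresponding section has one zero, so the top Stiefel–Whitney class is nonzero and every section vanishes somewhere. Q.E.D.

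Applied to a coordinate function, this lemma shows that any equivariant family of $m$ points must at some time lie in a hyperplane. Since many points on a line would force a high degree, the points have to be placed with care. We put clusters in tangent hyperplanes of a paraboloid, and repeat the construction inside each hyperplane.

**LEMMA 4.2.** *There are points $a_i(u)\in\mathbb R^\nu$ and polynomials $\ell_i(u;\cdot)$ of degree at most $e$, indexed by the leaves $i$, with $\ell_i(u;a_{i'}(u))=\delta_{ii'}$. They are continuous in $u\in\tilde Y$ and unchanged when $\Gamma$ acts on $u$ and $i$ together.*

**Proof:** Divide the levels of the tree, from the root down, into blocks of heights $\log_2\kappa_1,\dots,\log_2\kappa_{\nu-1}$. Put

$$\zeta_j(u,i)=\sum_{v\text{ in block }j}3^{-\operatorname{depth}v}\,u_v\psi_v(i)\in\mathbb C=\mathbb R^2 .$$

The leaves below a node at the top of block $j$ fall into $\kappa_j$ *clusters*, one for each of its descendants at the bottom of the block. The function $\zeta_j$ is constant on each cluster. Its values on different clusters are separated uniformly in $u$, because $3^{-t}>\sum_{s>t}3^{-s}$.

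By downward induction on $j$ we construct points $a_i^j\in\mathbb R^{\nu-j+1}$ and polynomials $\ell_i^j$ of degree at most $\sum_{l\ge j}(\kappa_l-1)$. They will have the interpolation property among the leaves below any one node at the top of block $j$.

For $j=\nu-1$, let $a_i^j=\zeta=\zeta_j(u,i)$ and

$$\ell_i^j(x)=\prod_{\zeta'}\frac{\langle x-\zeta',\zeta-\zeta'\rangle}{|\zeta-\zeta'|^2},$$

where $\zeta'$ runs over the values on the other $\kappa_j-1$ clusters.

For $j<\nu-1$, regard $\zeta=\zeta_j(u,i)$ as a vector in $\mathbb R^{\nu-j}$ by appending zeros, and put

$$y_i=\zeta+\delta_ja_i^{j+1},\qquad a_i^j=\big(y_i,\ 2\langle\zeta,y_i\rangle-|\zeta|^2\big).$$

The affine function $L_{\zeta'}(y,t)=t-2\langle\zeta',y\rangle+|\zeta'|^2$ vanishes on the whole cluster with value $\zeta'$. At $a_i^j$ it equals $|y_i-\zeta'|^2-|y_i-\zeta|^2$, which is positive for $\zeta'\ne\zeta$ if the constant $\delta_j>0$ is small enough. Set

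$$\ell_i^j(y,t)=\ell_i^{j+1}\Big(\frac{y-\zeta}{\delta_j}\Big)\prod_{\zeta'\ne\zeta}\frac{L_{\zeta'}(y,t)}{L_{\zeta'}(a_i^j)} .$$

This completes the induction, and $j=1$ gives the lemma. The formulas are continuous and respect the action of $\Gamma$. Q.E.D.

**Proof of Theorem 3.3:** Near the given point, $\Omega$ is a graph over an open set in $\nu$ of the coordinates, on which $g>0$ and $Dh$ has rank $q$. Move the points of Lemma 4.2 into this open set by one fixed dilation and translation, and lift them to $\Omega$. Keep the notation $a_i$ and $\ell_i$, and define

$$F_u(x)=\sum_i\ell_i(x)^2|x-a_i|^2+\Big(1-\sum_i\ell_i(x)\Big)^2 .$$

This polynomial has degree at most $2e+2<d$. It vanishes at each $a_i$, with Hessian at least $2I$. It has no other zero, since at such a zero the $\ell_i$ would all vanish and yet have sum one. By compactness, $F_u\ge c\min_i|x-a_i|^2$ on $\Omega$, with $c>0$ independent of $u$.

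Take $\Theta\in\mathcal F$, and let

$$J_u=\sum_i\ell_i^2\,\Big[\Theta(a_i)+\big\langle\nabla\Theta(a_i)-2\Theta(a_i)\nabla\ell_i(a_i),\,x-a_i\big\rangle\Big].$$

Then $\deg J_u<d$, and $\Theta-J_u$ vanishes with its gradient at every $a_i$. For small $\eta>0$, independent of $u$, the polynomial $f_u=F_u+\eta(\Theta-J_u)$ therefore belongs to $\mathcal P$ and has exactly the $m$ global minimizers $a_i$. It depends only on the image $\tau$ of $u$ in $Y$, and its minimizers form an $m$-sheeted covering of $Y$.

Cover $Y$ by open sets $Y_1,\dots,Y_b$ with $f_\tau\in O_l$ on $\overline{Y_l}$. Apply Theorem 3.6 to each, and let $M_\tau$ be the union of the selected sets over those $l$ with $\tau\in Y_l$. Then $1\le|M_\tau|\le\sum k_l$, and near each point of $Y$ there is a continuous choice of an element of $M_\tau$.

A partition of unity combines these choices into a continuous probability distribution on the $m$ minimizers, supported in $M_\tau$. Subtracting the uniform distribution gives an equivariant map $\tilde Y\to W$. By Lemma 4.1 the distribution is uniform for some $\tau$. There $|M_\tau|=m$, so $\sum k_l\ge m$.

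For the first special case, take all $\kappa_j$ equal to the largest power of two $\kappa$ allowed by (3.1). Then $2(\nu-1)(2\kappa-1)+3\ge d+1$, which gives $4(\nu-1)\kappa\ge d$. For the other two, take one or all of the $\kappa_j$ equal to 2, and the rest equal to 1. Q.E.D.

## 5. Application to Linearly Constrained Problems

For affine constraints the exponent in Theorem 3.3 is attained. We eliminate the equality constraints and assume that $\Omega$ is a simple polytope of dimension $n\ge2$, given by irredundant inequalities. Let $\varphi_j$ be the number of its faces of dimension $j$.

On each face we drop one of the first-order conditions. The resulting curve is Branin's trajectory [2], a polar curve of the kind used in roadmap algorithms [4]. We keep one variable real and make the others complex, so that a degree argument like that of [8] applies.

**THEOREM 5.1.** *For $d\ge2$ there is an open dense cone $\mathcal F$ of forms such that $\mathcal P$ carries a reliable scheme with*

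$$\varphi_0+\sum_{j=1}^n\varphi_j(d-1)^{j-1}$$

*starts. Indeed, for each compact $K\subset\mathcal P$ there is an $\varepsilon>0$ such that no global minimizer of any $f\in K$ is missed under any admissible perturbation of size less than $\varepsilon$.*

**Proof:** On the affine hull of a face $F$ of dimension $j\ge1$, fix affine coordinates $(t,w)\in\mathbb R\times\mathbb R^{j-1}$. Let $f_F$ be the restriction of $f$, and put

$$\Phi(s,t,w)=\nabla_w\big[s^df_F(t/s,w/s)\big].$$

The system attached to $F$ is

$$\Phi(\sin\theta,\cos\theta,w)=0,\qquad(\theta,w)\in\mathbb R\times\mathbb C^{j-1}. \tag{5.1}$$

For an edge there are no equations, and the curve is the $\theta$-axis. A vertex is treated like an edge, with $t=0$.

Let $\mathcal F$ be defined by two conditions for each face with $j\ge2$:

(a) $\Phi(0,0,w)=0$ has no nonzero complex solution;

(b) every complex solution of $\Phi(0,1,w)=0$ is nonsingular.

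These conditions involve only the leading form of $f$, and together they are Zariski open. For a given face they hold when the restricted form is $\sum_i(w_i^d/d-t^{d-1}w_i)$. Hence $\mathcal F$ is an open dense cone.

By (a) and Bézout's theorem, (5.1) has $(d-1)^{j-1}$ solutions for each $\theta$, counted with multiplicity. They are bounded, locally uniformly in $f$. The pairs $(s,t)\in\mathbb C^2$ for which a solution is singular form an algebraic cone, and by (b) it is a proper one. So only finitely many $\theta\in[0,\pi]$ have a singular solution.

The starts are the solutions at $\theta=0$. A global minimizer $a=(t_a,w_a)$ in the relative interior of $F$ receives the mark

$$\cot\theta=t_a,\quad 0<\theta<\pi,\qquad w=w_a\sin\theta .$$

There $D_w\Phi=\sin^{d-2}\theta\,\nabla_w^2f_F(a)$ is positive definite, so the mark is regular. By strict complementarity the face is locally constant in $(f,a)$, so the mark is continuous.

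Rescale $w$ by a positive continuous function of $f$ so that all solutions have $|w|<1$, and use the region $(-1,4)\times\{|w|<1\}$. Append complex variables with equations $w_i=0$ so that $N=2n-2$ for every face. Translate the regions apart and join the maps by cutoff functions. This gives a scheme with the stated number of starts.

Fix $f_0\in\mathcal P$ and a global minimizer $a_0$, with mark at $\theta_0$. Choose $\theta_1\in(0,\theta_0)$ at which all solutions are nonsingular, so close to $\theta_0$ that the branch through the mark is a nonsingular graph over a neighborhood of $[\theta_1,\theta_0]$. Let $(f,a)$ be near $(f_0,a_0)$, with $a$ a global minimizer of $f$, and let $E$ be small and admissible.

Then $H_f+E$ has no zeros with $|w|=1$ and $0\le\theta\le\theta_1$, and its zeros at $\theta=0$ are the starts. Its zeros at $\theta_1$ all have positive real Jacobian determinant in $w$, since the unperturbed system is holomorphic in $w$. One of them, $z_1$, is joined by an arc of zeros to the mark of $a$.

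Suppose that the component of $z_1$ in the compact set of zeros with $0\le\theta\le\theta_1$ does not meet $\theta=0$. Then it lies in an open and closed subset of that set which does not meet $\theta=0$ either. On an isolating neighborhood of this subset, the Brouwer degree in $w$ is zero at $\theta=0$ and positive at $\theta_1$. This contradicts homotopy invariance, so $a$ is not missed.

The pairs $(f,a)$ with $f\in K$ form a compact set, so one $\varepsilon$ serves for all of them. Q.E.D.

For this class $\mathcal P$ and $d\ge3$, the least number $k(\Omega,d)$ of starts of a reliable scheme therefore satisfies

$$\Big(\frac{d}{4n-4}\Big)^{n-1}\ \le\ k(\Omega,d)\ \le\ (d-1)^{n-1}+O_\Omega(d^{n-2}).$$

## 6. Discussion and Conclusions

Measured by the number of continuously chosen starts, following a curve past its first solution is worth exactly one power of $d$ on a simple polytope. The total degree homotopy uses order $d^n$ paths, and the ELS with a fixed barrier does no better. System (5.1) needs only order $d^{n-1}$, and no reliable scheme improves on that order, however its equations are adapted to the objective and however many variables it adds.

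Theorem 3.3 concerns perturbed equations. It does not assert that the exact equations fail, and the perturbation need not preserve a gradient or holomorphic structure. Theorem 2.1 has neither qualification. Discontinuous rules for choosing starts are covered only through the sum $k_1+\dots+k_b$. Some restriction of this kind is unavoidable, since an unrestricted rule could start next to the answer. Systems that are not $C^1$, such as the ELS of the quadratic loss function, are not covered. Finally, the bounds count starts and say nothing about the lengths of the paths.

It remains open whether $k(\Omega,d)/d^{n-1}$ has a limit, and whether for an adaptively chosen penalty function the damaging perturbation can always be made in the penalty function itself.
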